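# DYNAMIC KNAPSACK SETS AND THE WAGNER-WHITIN POLYHEDRON: WHEN IS ONE STOCK VARIABLE ENOUGH?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Wagner-Whitin lot-sizing set with time-varying capacities is an intersection of dynamic knapsack sets, one for each stock variable. We ask for which positive capacities its convex hull is, for all demands, the intersection of their convex hulls. This holds if and only if each capacity, the first and last excepted, either equals the sum of one or more immediately preceding capacities or is at least the sum of all earlier ones. The same condition defines Arf sequences in the theory of numerical semigroups. It covers constant capacities, as well as nondecreasing divisible, superincreasing and Fibonacci capacities.

Under this condition we obtain a complete linear description, an $O(n^2)$ separation algorithm and, for nonnegative demands, an extended formulation of size $O(n^3)$. When the condition fails, two nonzero demands suffice to produce a facet with several stock variables. For general capacities no fixed number of stock variables is enough: the valid inequalities containing at most $r$ of them can leave a relative gap of $1/(128r)$.

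**Keywords:** Lot-sizing, Wagner-Whitin costs, dynamic knapsack sets, convex hull, Arf sequences.

## 1 Introduction

Let $N=\{1,\dots,n\}$, let $a\in R^n$ be a vector of positive capacities and $d\in R^n$ a vector of demands. Write $a_{kt}=\sum_{j=k}^t a_j$ and $d_{kt}=\sum_{j=k}^t d_j$, empty sums being zero. Our objects are the *dynamic knapsack sets*

$$X^k=\Big\{(y,s_{k-1})\in B^n\times R_+ : s_{k-1}+\sum_{j=k}^t a_jy_j\ge d_{kt}\text{ for } t=k,\dots,n\Big\},\qquad k\in N,$$

where $B=\{0,1\}$, and their intersection $X^{WW}=\bigcap_{k\in N}X^k$ in the space of the set-ups $y$ and the stocks $s=(s_0,\dots,s_{n-1})$. Minimizing $hs+fy$ over $X^{WW}$ with $h\ge0$ is the capacitated lot-sizing problem with Wagner-Whitin costs.

Loparic, Marchand and Wolsey [7] introduced dynamic knapsack sets and derived facets for them by fixing and lifting. They observed that on small instances almost every facet of $\mathrm{conv}(X^{WW})$ comes from a single set $X^k$. In their main example all do, so that

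$$\mathrm{conv}(X^{WW})=\bigcap_{k\in N}\mathrm{conv}(X^k). \tag{1}$$

They also gave an instance having a facet with two stock variables. Our question is *which capacity vectors guarantee (1), whatever the demands*.

Call $a$ an *Arf vector* if for each $t=2,\dots,n-1$

$$a_t\in\{a_{t-1},\ a_{t-1}+a_{t-2},\ \dots,\ a_{1,t-1}\}\quad\text{or}\quad a_t\ge a_{1,t-1}. \tag{2}$$

Nothing is required of $a_n$. Condition (2) is the defining relation of the Arf sequences [3], which go back to the study of curve singularities [1]. It holds for constant, superincreasing and Fibonacci capacities. It also holds if each $a_t$ divides $a_{t+1}$, since the sums in (2) then cannot jump over $a_t$. We show that the Arf vectors are exactly the answer.

Pochet and Wolsey [11] proved (1) for constant capacities, where the facets are mixing inequalities [4]. For nondecreasing capacities, they showed in [12] that a relaxation built from mixing sets solves the problem when the set-up costs are nonincreasing. That result does not give the convex hull. For a single knapsack constraint, hulls are known with divisible weights [10] and with superincreasing weights [5, 6]. Recent dynamic programs [9] are polynomial when the sums of the capacities lie on a small grid, whereas Arf vectors can have exponentially many subset sums. We know of no earlier characterization of (1).

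Section 2 describes $\mathrm{conv}(X^k)$ for Arf vectors. Section 3 contains the characterization and examines what happens for other capacities. Section 4 treats separation and optimization.

## 2 Threshold Inequalities for Dynamic Knapsack Sets

For $y\in B^n$, let $\sigma(y)=(\sigma_0(y),\dots,\sigma_{n-1}(y))$ be given by

$$\sigma_n(y)=0,\qquad \sigma_{t-1}(y)=\big(\sigma_t(y)+d_t-a_ty_t\big)^+ .$$

Note that $\sigma_t(y)$ depends only on $y_{t+1},\dots,y_n$.

**Observation 1** *A point $(y,s_{k-1})$ with $y\in B^n$ lies in $X^k$ if and only if $s_{k-1}\ge\sigma_{k-1}(y)$, because unrolling the recursion gives $\sigma_{k-1}(y)=\max\{0,\max_{t\ge k}(d_{kt}-\sum_{j=k}^ta_jy_j)\}$.*

In particular, a valid inequality for $X^{WW}$ whose only stock variable is $s_{k-1}$ is valid for $X^k$. So (1) says that no facet contains two or more stock variables.

Fix $k\in N$ and *thresholds* $\theta\in R^n_+$ with $\theta_n=0$. Starting from the function $g_{k-1}(s)=s$ on $R_+$, define for $t=k,\dots,n$ and $z\in B$

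$$\begin{aligned}
G_t(s,z)&=g_{t-1}\big((s+d_t-a_tz)^+\big),\\
\pi_t&=G_t(\theta_t,0)-G_t(\theta_t,1),\\
g_t(s)&=\min\{G_t(s,0),\ G_t(s,1)+\pi_t\}.
\end{aligned}$$

Thus $\pi_t$ is the lifting coefficient of $y_t$ when the later periods require a stock of $\theta_t$. We say that $y\in B^n$ *follows* $\theta$ if, for every $t$, we have $y_t=1$ when $\sigma_t(y)>\theta_t$ and $y_t=0$ when $\sigma_t(y)<\theta_t$. Rules of this kind are familiar in inventory theory with a single capacity, see [2].

**Proposition 2.1** *The threshold inequality*

$$s_{k-1}+\sum_{t=k}^n\pi_ty_t\ge g_n(0) \tag{3}$$

*is valid for $X^k$. If $a$ is an Arf vector, it is tight at $(y,\sigma_{k-1}(y))$ for every $y$ that follows $\theta$.*

**Proof.** Take $y\in B^n$ and write $\sigma_t$ for $\sigma_t(y)$. For $t=k,\dots,n$,

$$g_t(\sigma_t)\le G_t(\sigma_t,y_t)+\pi_ty_t=g_{t-1}(\sigma_{t-1})+\pi_ty_t. \tag{4}$$

Adding these gives $g_n(0)\le\sigma_{k-1}+\sum_{t\ge k}\pi_ty_t$, so (3) is valid by Observation 1.

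Now suppose that $a$ is an Arf vector and that $y$ follows $\theta$. For $t<n$, Lemma 5.1 in Appendix 1 shows that $G_t(s,0)-G_t(s,1)$ is nondecreasing in $s$. This difference equals $\pi_t$ at $s=\theta_t$. Hence the minimum defining $g_t(s)$ is attained by its first term when $s\le\theta_t$, and by its second when $s\ge\theta_t$. So (4) holds with equality for $t<n$. For $t=n$ the two terms coincide, because $\sigma_n=\theta_n=0$. ∎

Next we construct thresholds that are followed by $n+1$ vectors.

**The Splitting Procedure.** Start with a list containing only the empty vector. For $t=n,\dots,1$, the list consists of $n-t+1$ partial vectors $(y_{t+1},\dots,y_n)$, and is updated as follows.

1. Sort the list by nonincreasing $\sigma_t$, breaking ties arbitrarily.
2. Choose one member as the *pivot*, and let $\theta_t$ be its value of $\sigma_t$.
3. Set $y_t=1$ in the members ahead of the pivot and $y_t=0$ in those behind it. Replace the pivot by its two extensions $y_t=1$ and $y_t=0$.

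The output is a set of vectors $y^0,\dots,y^n\in B^n$ and a vector $\theta$, which we call a *pivot vector*. Tied members are interchangeable, so $\theta$ depends only on the positions of the pivots. There are thus at most $n!$ pivot vectors.

**Observation 2** *The vectors $y^0,\dots,y^n$ follow $\theta$ and are affinely independent. For every $y^*\in[0,1]^n$ the pivots can be chosen so that $y^*=\sum_i\mu_iy^i$ with $\mu\ge0$ and $\sum_i\mu_i=1$.*

**Proof.** The vectors follow $\theta$ by construction. Each step raises the affine dimension of the list by one, since the new list projects onto the old one and the two extensions of the pivot differ only in the new coordinate.

Given $y^*$, assign weight 1 to the empty vector. At step $t$, take as pivot the first member at which the cumulative weight reaches $y^*_t$. Let $\omega\le y_t^*$ be the weight ahead of it. Give weight $y_t^*-\omega$ to its extension with $y_t=1$, and the rest of its weight to the other extension. Members of weight zero stay in the list. The total weight of the members with $y_t=1$ is now $y_t^*$, and subsequent steps preserve this. ∎

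Each step of this decomposition is an opposite-ordering rearrangement of the kind used in [13]. Obtaining convex envelopes from a subdivision of the cube is also an established technique [14]. What Proposition 2.1 adds is that, for Arf vectors, this greedy decomposition is optimal for every $k$.

**Theorem 2.2** *If $a$ is an Arf vector and $d\in R^n$, then $\mathrm{conv}(X^k)$ is described by $0\le y\le1$ and the inequalities (3) of the pivot vectors. Each of these inequalities (3) is facet-defining.*

**Proof.** By Proposition 2.1 and Observation 2, the inequality of a pivot vector is valid and is tight at the $n+1$ affinely independent points $(y^i,\sigma_{k-1}(y^i))$. Hence it defines a facet.

Let $(y^*,s^*_{k-1})$ satisfy the bounds and all these inequalities. Write $y^*=\sum_i\mu_iy^i$ as in Observation 2, and consider the inequality of the resulting pivot vector. As it is tight at each of the $n+1$ points,

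$$\sum_i\mu_i\,\sigma_{k-1}(y^i)=g_n(0)-\sum_{t=k}^n\pi_ty_t^*\le s^*_{k-1}. \tag{5}$$

So $(y^*,s^*_{k-1})$ is obtained from a convex combination of points of $X^k$ by increasing the stock, and lies in $\mathrm{conv}(X^k)$. ∎

## 3 Threshold Inequalities and Lot-Sizing

### 3.1 Discrete Lot-Sizing

The discrete lot-sizing set

$$X^{DLS}=\{(y,s)\in B^n\times R^{n+1}_+: s_{t-1}+a_ty_t=d_t+s_t\text{ for }t\in N\}$$

is affinely equivalent to $X^1$. Complementing $y$ and reversing time gives a set of the same form, in which the capacities $a_t$ and the demands $a_t-d_t$ appear in reverse order [7, Observation 3]. Theorem 2.2 allows negative demands. It therefore describes $\mathrm{conv}(X^{DLS})$ whenever $a$ or its reversal is an Arf vector.

**Example 1** Let $a=(2,3,5,8,8)$ and $d=(1,1,1,3,4)$. For $y^*=(0.8,0.6,0.3,0.5,0.4)$ the procedure gives $\theta=(0,1,3,4,0)$ and the following decomposition.

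| $\mu_i$ | $y^i$ | $\sigma(y^i)$ |
|---|---|---|
| 0.2 | (1,1,0,0,1) | (1,2,4,3,0) |
| 0.2 | (1,0,0,1,0) | (1,2,1,0,4) |
| 0.1 | (1,1,1,0,0) | (0,1,3,7,4) |
| 0.2 | (1,0,1,0,1) | (0,1,0,3,0) |
| 0.1 | (1,1,0,1,0) | (0,0,1,0,4) |
| 0.2 | (0,1,0,1,0) | (1,0,1,0,4) |

For $k=1$ the threshold inequality is

$$s_0+y_1+y_2+2y_3+2y_4+y_5\ge4,$$

and these six vectors are its only tight solutions. A dynamic knapsack inequality of [7] is tight at some set $T$ of set-ups and at all the sets $T\cup\{j\}$. A complemented one is tight at some $T$ and at all the sets $T\setminus\{j\}$. No such $T$ exists here, so this facet belongs to neither family.

### 3.2 Capacitated Lot-Sizing with Wagner-Whitin Costs

We come to the main result.

**Theorem 3.1** *For positive capacities $a$, the following are equivalent:*

*i) $a$ is an Arf vector;*

*ii) (1) holds for every $d\in R^n$;*

*iii) (1) holds for every $d\in R^n_+$ with at most two nonzero entries.*

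*In this case $\mathrm{conv}(X^{WW})$ is described by $0\le y\le1$ and the inequalities (3), taken over all $k\in N$ and all pivot vectors.*

**Proof.** Suppose that i) holds, and let $(y^*,s^*)$ lie in every $\mathrm{conv}(X^k)$. The decomposition of $y^*$ in Observation 2 does not depend on $k$. So (5), applied for each $k$, gives $s^*\ge\sum_i\mu_i\sigma(y^i)$. Since each $(y^i,\sigma(y^i))$ is in $X^{WW}$, the point $(y^*,s^*)$ is in $\mathrm{conv}(X^{WW})$. The opposite inclusion is trivial. This proves ii), and the description follows from Theorem 2.2. Clearly ii) implies iii).

Now suppose that i) fails, and let $t\in\{2,\dots,n-1\}$ be the first period violating (2). Then $a_1\le\dots\le a_{t-1}$, and there is a $k<t$ with

$$a_{k+1,t-1}<a_t<a_{k,t-1}.$$

Let $m=t-k$, and define $\varepsilon>0$ by

$$2\varepsilon=\min\{a_{t+1},\ a_t-a_{k+1,t-1},\ a_{k,t-1}-a_t\}.$$

Take $d_t=a_t-\varepsilon$, $d_{t+1}=2\varepsilon$, and all other demands zero.

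*Claim.* The following inequality is valid for $X^{WW}$:

$$\Big[s_{t-1}+a_ty_t+2\varepsilon y_{t+1}\Big]+\Big[s_{k-1}+\frac{\varepsilon}{m}\Big((m-1)y_t+\sum_{j=k}^{t-1}y_j\Big)\Big]\ge a_t+2\varepsilon. \tag{6}$$

If $y_t=y_{t+1}=1$, the first bracket alone is at least $a_t+2\varepsilon$. The first bracket is always at least $a_t+\varepsilon$, because $s_{t-1}+a_ty_t$ is at least $d_t$, and at least $d_t+d_{t+1}$ when $y_{t+1}=0$. It remains to show that the second bracket is at least $\varepsilon$ in the two cases below. Put $\nu=\sum_{j=k}^{t-1}y_j$.

*Case 1.* $y_t=1$ and $y_{t+1}=0$. If $\nu\ge1$, the set-up terms contribute at least $\varepsilon$. If $\nu=0$, then $s_{k-1}\ge d_t+d_{t+1}-a_t=\varepsilon$.

*Case 2.* $y_t=0$. If $\nu=m$, the set-up terms contribute $\varepsilon$. Otherwise the capacity set up in periods $k,\dots,t-1$ is at most $a_{k+1,t-1}$, since $a_k$ is the smallest of these capacities. Then $s_{k-1}\ge d_t-a_{k+1,t-1}\ge\varepsilon$.

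This proves the claim.

Let $y^*_j=1/2$ for $j=k,\dots,t+1$, and $y_j^*=0$ otherwise. Let $s^*_{k-1}=0$ and $s^*_{t-1}=a_t/2$, and give all other stocks the value $d_{1n}$. We check that this point lies in every $\mathrm{conv}(X^i)$.

- For $i=k$, average the set-up sets $\{t,t+1\}$ and $\{k,\dots,t-1\}$. Both have $\sigma_{k-1}=0$.
- For $i=t$, average $\{t\}$ and $\{k,\dots,t-1,t+1\}$. They have $\sigma_{t-1}=\varepsilon$ and $\sigma_{t-1}=a_t-\varepsilon$ respectively.
- For other $i$, a stock of $d_{1n}$ is feasible with every $y\in B^n$.

However, the left side of (6) at $(y^*,s^*)$ is $a_t+2\varepsilon-\varepsilon/(2m)$. So (1) fails, and with it iii). ∎

Monotonicity of the capacities is therefore not sufficient: $(2,2,3,3)$ is not an Arf vector. Nor is the vector $(7,6,5,5,3,2)$ of the main example in [7], for which (1) holds only thanks to the choice of demands. With $d=(0,5.5,1,0,0,0)$, inequality (6) reads

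$$s_0+s_1+0.5y_1+6y_2+y_3\ge7,$$

and it is not implied by the hulls of the sets $X^k$.

The positive part of the theorem extends to limited storage.

**Corollary** *If $a$ is an Arf vector and $u\in R^n_+$, then (1) remains true when the bound $s_{k-1}\le u_{k-1}$ is added to each $X^k$.*

**Proof.** Let $(y^*,s^*)$ lie in the hull of each bounded set, and write $y^*=\sum_i\mu_iy^i$ as in Observation 2. Fix $k$, and start the recursion of Section 2 from $\phi(s)=(s-u_{k-1})^+$ in place of $g_{k-1}(s)=s$. Lemma 5.1 still applies. The proof of Proposition 2.1 then gives an inequality

$$\phi(\sigma_{k-1}(y))+\pi y\ge\pi_0$$

that is valid on $B^n$ and tight at every $y^i$.

On the bounded set $\phi$ vanishes, so $\pi y^*\ge\pi_0$. Hence $\sum_i\mu_i\phi(\sigma_{k-1}(y^i))\le0$, and each $y^i$ of positive weight has $\sigma_{k-1}(y^i)\le u_{k-1}$. As this holds for all $k$, (5) gives $\sum_i\mu_i\sigma(y^i)\le s^*\le u$. The stocks of the points of positive weight can now be raised, within the bounds, until their average is $s^*$. ∎

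**Example 1 (cont).** Averaging the last column of the table shows that $(y^*,s)\in\mathrm{conv}(X^{WW})$ if and only if $s\ge(0.6,1.1,1.6,1.9,2.4)$. The bound on $s_1$, for instance, comes from the threshold inequality $s_1+2y_2+3y_3+4y_4+2y_5\ge6$.

### 3.3 General Capacities

When (2) fails, the inequalities with several stock variables can be essential for the bound. Let $z$ be the minimum of $hs+fy$ over $X^{WW}$. Let $z_r$ be its minimum subject to all valid inequalities that contain at most $r$ stock variables.

**Example 2** Take $a=(2,1,1)$ and $d=(0,0,1+\varepsilon)$ with $0<\varepsilon\le1/2$, and the objective

$$s_0/\varepsilon+s_1+y_1+y_2+y_3.$$

Checking the solutions with at most one set-up shows that $z=2$. The point $y=(\frac12,\frac12,\frac12)$, $s=(0,\varepsilon,2)$ lies in each $\mathrm{conv}(X^k)$: average $\{1\}$ and $\{2,3\}$ for $k=1$, and $\{1,2\}$ and $\{3\}$ for $k=2,3$. So $z_1\le3/2+\varepsilon$, and the worst-case ratio $z/z_1$ is at least $4/3$.

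Allowing more stock variables does not close the gap, even when the capacities are almost constant.

**Proposition 3.2** *For every $r\ge1$ there is an instance with $n=4r+1$ periods, a single nonzero demand and positive costs for which $z_r\le\big(1-\frac1{128r}\big)z$.*

**Proof.** Let $m=4r$, $n=m+1$ and $\varepsilon=1/(16m^2)$. Take $a_j=1-(j-1)\varepsilon$, $d_n=1$, all other demands zero, and the objective

$$s_0/\varepsilon+\sum_{t=1}^{m}s_t+m\sum_{j=1}^ny_j.$$

The single set-up $\{j\}$ has $\sigma_t=1$ for $j\le t\le m$ and $\sigma_t=(j-1)\varepsilon$ for $t<j$. Its cost is $2m+(j-1)^2\varepsilon$. Solutions with no set-up, or with at least two, cost at least $2m$. Thus $z=2m$.

For $j\le m$, the pair $\{j,n\}$ has $\sigma_t=m\varepsilon$ for $j\le t\le m$ and $\sigma_t=0$ for $t<j$. Its cost is at most $2m+m^2\varepsilon$.

Let $(y^*,\bar s)$ be the average of the $2m$ solutions $\{j\}$ and $\{j,n\}$, $j=1,\dots,m$. It costs at most $2m+1/16$. Obtain $s^*$ from $\bar s$ by lowering $\bar s_0$ by $\varepsilon/8$. Then $(y^*,s^*)$ costs at most $2m-1/16=(1-\frac1{128r})z$.

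For odd $j<m$, consider the exchange that replaces $\{j,n\}$ and $\{j+1\}$ by $\{j\}$ and $\{j+1,n\}$. It leaves the average of $y$ unchanged, as well as that of $s_t$ for $t>j$. It lowers the average of $s_t$ by $\varepsilon/(2m)$ for $t<j$. So the only average that increases is that of $s_j$. There are $2r$ such exchanges, and they involve disjoint pairs of solutions.

Take any valid inequality with at most $r$ stock variables. Its stock coefficients are nonnegative. Carry out $r$ exchanges for which $s_j$ does not appear in the inequality. This lowers the average of $s_0$ by $r\varepsilon/(2m)=\varepsilon/8$. We obtain a point of $\mathrm{conv}(X^{WW})$ with set-up vector $y^*$, whose stocks appearing in the inequality are no larger than those of $s^*$. Hence $(y^*,s^*)$ satisfies the inequality. ∎

## 4 Computation

Throughout this section $a$ is an Arf vector, and running times count arithmetic operations and comparisons. No numerical tests are reported.

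**Separation.** The description in Theorem 3.1 may be large, but the splitting procedure finds the inequality that is needed.

**Proposition 4.1** *The separation problem for $\mathrm{conv}(X^{WW})$ can be solved in time $O(n^2)$.*

**Proof.** Given $(y^*,s^*)$ with $y^*\in[0,1]^n$, run the procedure as in Observation 2, storing only the weight and current stock of each member. After step $t$ the members with $y_t=1$ are still in sorted order, and so are those with $y_t=0$. One merge restores the order, so each step takes time $O(n)$. At step $t$ record the weighted average $\bar s_{t-1}$ of the stocks $\sigma_{t-1}$.

If $s^*\ge\bar s$, the point is in $\mathrm{conv}(X^{WW})$. Otherwise choose $k$ with $s^*_{k-1}<\bar s_{k-1}$. By the equation in (5), the corresponding inequality (3) is violated.

For $t<n$, the proof of Proposition 2.1 shows that comparing $s$ with $\theta_t$ identifies the smaller term in $g_t(s)$. So once $\pi_k,\dots,\pi_t$ are known, $g_t$ can be evaluated at any point in time $O(n)$. Each coefficient, and the right-hand side, needs at most two evaluations. ∎

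**Optimization.** We use the standard passage from a dynamic program to an extended formulation [8].

**Proposition 4.2** *If $d\ge0$, then $\mathrm{conv}(X^{WW})$ has an extended formulation with $O(n^3)$ variables and constraints. For $h\ge0$ and arbitrary $f$, the function $hs+fy$ can be minimized over $X^{WW}$ in time $O(n^3)$.*

**Proof.** Call a value of $\sigma_t$ *large* if it is at least $a_{1t}$, and *small* otherwise. Let

$$w_t=(a_ty_t-\sigma_t-d_t)^+$$

be the unused capacity in period $t$. If $\sigma_t$ is large, then $w_t=0$ and $\sigma_{t-1}$ is large for both values of $y_t$.

Build a network with layers $n,\dots,0$. Layer $t$ has one node for each attainable small value of $\sigma_t$, and one node for all the large values. Each node of layer $t\ge1$ has two outgoing arcs, one for each value of $y_t$, and each arc determines $w_t$. Paths from the node $\sigma_n=0$ to layer 0 correspond to the vectors $y\in B^n$. Moreover

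$$\sigma_{k-1}=\sum_{t=k}^n(d_t-a_ty_t+w_t).$$

So $\mathrm{conv}(X^{WW})$ is an affine image of the polytope of unit flows in this network, plus the nonnegative orthant in the stock variables.

It remains to count the nodes. Let $1\le t\le n-1$. Each value of $\sigma_t$ has the form $d_{t+1,l}-\sum_{j=t+1}^la_jy_j$ with $t\le l\le n$. Fix $l$ and $y_n$. By Lemma 5.2 in Appendix 2, distinct values of this form are at least $a_t$ apart. Since $a_{1t}\le ta_t$, at most $t$ of them are nonnegative and small.

Each layer thus has $O(n^2)$ nodes, and can be generated from the previous one by merging two sorted lists. A shortest path computation solves the optimization problem. ∎

## 5 Conclusions

Convexifying the dynamic knapsack sets one at a time yields the Wagner-Whitin polyhedron for all demands precisely when the capacities form an Arf vector. For such capacities every facet other than the bounds on $y$ is obtained by lifting the set-up variables in time order, with a threshold chosen afresh in each period. Loparic, Marchand and Wolsey asked how their lifted inequalities relate to mixing when capacities are constant. By Theorem 2.2, the nontrivial facets of both kinds belong to the single family (3).

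Two quantitative questions remain open. One is whether the ratio $4/3$ of Example 2 is the worst case for $z/z_1$ with nonnegative costs. The other is whether the worst-case value of $z/z_r$ tends to one as $r$ grows. Proposition 3.2 shows that it cannot converge faster than order $1/r$.

## Appendix 1.

Define

$$A_0=R_+,\qquad A_t=\{0\}\cup(a_t+A_{t-1}).$$

Then $A_{t-1}=\{0,a_{t-1},a_{t-2,t-1},\dots,a_{1,t-1}\}\cup[a_{1,t-1},\infty)$. So $a$ is an Arf vector if and only if $a_t\in A_{t-1}$ for $t=1,\dots,n-1$.

Let $\mathcal F_t$ be the set of continuous piecewise linear functions $g$ on $R_+$ whose right derivative satisfies

$$0\le g'(s)\le g'(s+\alpha)\qquad\text{for all } s\ge0\text{ and }\alpha\in A_t.$$

**Lemma 5.1** *Let $a$ be an Arf vector. Start the recursion of Section 2 from any nondecreasing convex piecewise linear function $g_{k-1}$. Then for $t=k,\dots,n-1$, the difference $G_t(s,0)-G_t(s,1)$ is nondecreasing in $s$, and $g_t\in\mathcal F_t$.*

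**Proof.** By convexity $g_{k-1}\in\mathcal F_{k-1}$. Suppose that $g_{t-1}\in\mathcal F_{t-1}$ with $t\le n-1$, and put $W(x)=g_{t-1}(x^+)$ for $x\in R$. As $W'$ vanishes for $x<0$ and equals $g'_{t-1}$ for $x\ge0$,

$$0\le W'(x)\le W'(x+\beta)\qquad\text{for all }x\in R\text{ and }\beta\in A_{t-1}. \tag{7}$$

Write $x=s+d_t$, so that $G_t(s,z)=W(x-a_tz)$. Since $a_t\in A_{t-1}$, (7) gives $W'(x-a_t)\le W'(x)$. This is the first assertion.

The function $g_t$ is the minimum of two continuous piecewise linear functions. Its right derivative at $s$ is the right derivative of one of them, and so

$$0\le W'(x-a_t)\le g_t'(s)\le W'(x). \tag{8}$$

Any nonzero $\alpha\in A_t$ has the form $\alpha=a_t+\beta$ with $\beta\in A_{t-1}$. Using (8) at $s$, then (7), and then (8) at $s+\alpha$, we obtain

$$g_t'(s)\le W'(x)\le W'(x+\beta)=W'(x+\alpha-a_t)\le g_t'(s+\alpha).$$

Hence $g_t\in\mathcal F_t$. ∎

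## Appendix 2.

**Lemma 5.2** *Let $a$ be an Arf vector and $1\le t\le n-1$. Any two distinct subset sums of $a_{t+1},\dots,a_{n-1}$ differ by at least $a_t$.*

**Proof.** First we show that, for $1\le t\le n-1$, the set $A_t$ is closed under addition and is contained in $A_{t-1}$. The set $A_0$ is closed under addition. If $A_{t-1}$ is closed under addition, then $A_t\subseteq A_{t-1}$ because $a_t\in A_{t-1}$. Also, for $\beta,\beta'\in A_{t-1}$,

$$(a_t+\beta)+(a_t+\beta')=a_t+(a_t+\beta+\beta')\in A_t.$$

Next we show, by downward induction on $t$, that the absolute difference $\Delta$ of two subset sums of $a_{t+1},\dots,a_{n-1}$ lies in $A_t$. For $t=n-1$ we have $\Delta=0$. When $a_t$ is also allowed, the absolute difference becomes $\Delta$, $\Delta+a_t$ or $|\Delta-a_t|$. The first two lie in $A_t\subseteq A_{t-1}$. The third equals $a_t\in A_{t-1}$ if $\Delta=0$, and otherwise lies in $A_{t-1}$ by the definition of $A_t$.

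Finally, every nonzero element of $A_t$ is at least $a_t$. ∎
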